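# Least Norm Solution of Randomly Perturbed Non-Monotone Linear Complementarity Problems by Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the matrix $M$ of a linear complementarity problem (LCP) of order $n$ be arbitrary, and let its constant vector be perturbed by Gaussian noise of standard deviation $\sigma$. We give a randomized method, in real arithmetic, which with probability at least $1-\eta$ finds exactly all solutions of 2-norm at most $R$ of the perturbed problem. Its only optimization subproblems are strongly convex quadratic programs. Their number is polynomial in $n$, $1/\eta$ and
$$W(R)=\max_{z\ge 0,\ \|z\|\le R}\ \prod_i(1+\lambda_i z_i/\sigma),$$
where the $-\lambda_i$ are the negative eigenvalues of $M+M^T$. The number of these eigenvalues is unrestricted, and the bound is independent of the monotone part of $M$. If the perturbed problem is solvable, a least 2-norm solution $\bar x$ is found with the same probability and a bound polynomial in $n$, $1/\eta$ and $W(\|\bar x\|)$. For every negative spectrum there are problems for which, with constant probability, the number of solutions to be listed is at least of the order of a fixed power of $W(R)$. The method extends to nonconvex quadratic programs over polytopes and to bimatrix games, with perturbed linear terms.

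---

The subject of this paper is the linear complementarity problem [5]

$$Mx+q\ge 0,\quad x\ge 0,\quad x(Mx+q)=0 \tag{1}$$

with no assumption on the $n\times n$ real matrix $M$. The problem is NP-complete [4]. When it is solvable, Mangasarian [10] obtained a least 2-norm solution as an accumulation point, for $\varepsilon\downarrow0$, of solutions of

$$\min_{x\in X}\ x(Mx+q)+\frac{\varepsilon}{2}xx,\qquad X:=\{x\mid Mx+q\ge0,\ x\ge0\} \tag{2}$$

Unless $M$ is monotone, that is positive semidefinite, these programs cease to be convex before the limit is reached. The convex ones give in general only a lower bound on the least norm. We ask how many *convex* programs are needed to reach the solution itself, and how this number depends on the extent to which $M$ is non-monotone.

Interior point methods answer such a question for sufficient matrices, in terms of the handicap [8, 9]. Outside that class the usual measure is the number of negative eigenvalues. In the worst case it does not help: quadratic programming with one negative eigenvalue is NP-hard [14], and bimatrix games of rank three are PPAD-hard [11]. Approximate solutions can be found by grid search [16, 6]. In the smoothed setting of Spielman and Teng [15], Kelner and Nikolova [7] solve certain quasi-concave problems of fixed rank exactly. The bounds of [16, 6, 7] are exponential in the number of negative eigenvalues or in the rank. For unrestricted bimatrix games a smoothed polynomial bound is not expected [3].

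We perturb only the constant vector. Throughout,

$$q=\bar q+\sigma g \tag{3}$$

where $\bar q$ is arbitrary, $\sigma>0$ and $g$ is a standard normal vector. Let $-\lambda_1\le\dots\le-\lambda_k<0$ be the negative eigenvalues of $M+M^T$, where $1\le k\le n$, and define

$$W(R):=\max\Big\{\prod_{i=1}^k(1+\lambda_iz_i/\sigma)\ \Big|\ z\ge0,\ \|z\|\le R\Big\} \tag{4}$$

Our principal result (Theorem 6) is that, with probability at least $1-\eta$, all solutions of (1) of norm at most $R$ are found exactly by a number of strongly convex quadratic programs which is polynomial in $n$, $1/\eta$ and $W(R)$. Polynomial dependence on $1/\eta$ is the form of smoothed bound used in [2]. A least 2-norm solution is then obtained without prior knowledge of its norm (Corollary 7). For listing the solutions, a power of $W(R)$ is necessary whatever the $\lambda_i$ may be (Theorem 9).

Since $1+t\le e^t$, we have for each $l=0,\dots,k$

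$$W(R)\le\Big(1+\frac{\lambda_1R}{\sigma}\Big)^{l}\exp\Big(\frac R\sigma\Big(\sum_{i>l}\lambda_i^2\Big)^{1/2}\Big) \tag{5}$$

The choice $l=k$ gives a bound polynomial in $\lambda_1R/\sigma$ for fixed $k$. The choice $l=0$ gives $W(R)\le\exp(2R\Delta/\sigma)$, where $\Delta=\|\lambda\|/2$ is the Frobenius distance from $M$ to the monotone matrices. For fixed $\eta$ the number of convex programs is therefore polynomial in $n$ when $R\Delta=O(\sigma\ln n)$, and is $2^{o(n)}$ when $R\Delta=o(\sigma n)$. This holds even if all $n$ eigenvalues are negative, and however large or ill-conditioned the monotone part of $M$ may be. We know of no earlier bound of this kind.

The method gives the regularizing term of (2) a movable center, so that the programs stay convex as $\varepsilon$ decreases. A population of centers is sampled and thinned, in the spirit of [1]. Its size is controlled by an integral modelled on the Wills functional [17], whose value for ellipsoids is estimated in [13]. We bound this integral by means of a parametrization which goes back to Minty [12].

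We write $xy$ for the scalar product and $\|x\|$ for the 2-norm. The constants in $O(\cdot)$ in the theorems are absolute. Computation is in exact real arithmetic, with elementary functions and with normal and uniform random numbers. The eigenvalues and eigenvectors of $M+M^T$ are taken as given.

Let $u_1,\dots,u_k$ be orthonormal eigenvectors of $M+M^T$ for $-\lambda_1,\dots,-\lambda_k$, and let $B$ be the $k\times n$ matrix with rows $\sqrt{\lambda_i}\,u_i$. For all $d\in R^n$,

$$dMd\ge-\tfrac12\|Bd\|^2,\qquad \|d\|^2\ge\sum_{i=1}^k(Bd)_i^2/\lambda_i \tag{6}$$

For a center $v\in R^k$ and $\varepsilon>0$ we replace (2) by

$$Q(v):=\min_{x\in X}\ x(Mx+q)+\|Bx-v\|^2+\varepsilon\|x\|^2 \tag{7}$$

By (6) this program is strongly convex for every $\varepsilon>0$. We denote its solution by $x(v)$, and set $Q(v)=\infty$ if $X$ is empty. The following inequality plays the role of the norm bound of [10, Theorem 1(c)].

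**1. Lemma** If $z$ solves (1), then for all $v\in R^k$

$$Q(v)+\tfrac12\|Bx(v)-Bz\|^2\le\|v-Bz\|^2+\varepsilon\|z\|^2 \tag{8}$$

**Proof** The right side is the objective of (7) at $z$. Expand this objective about $x(v)$ in the direction $d=z-x(v)$. The linear term is nonnegative because $x(v)$ is optimal. The quadratic term is $dMd+\|Bd\|^2+\varepsilon\|d\|^2$, which is at least $\frac12\|Bd\|^2$ by (6). ∎

To bound $Q$ from below we use an auxiliary problem. Define the $(k+n)\times n$ matrix $C$ by $Cx:=(Bx,\sqrt\varepsilon\,x)$. For $t\in R^{k+n}$ let $\hat x(t)$ solve

$$w=Mx+q+2C^T(Cx-t)\ge0,\quad x\ge0,\quad xw=0 \tag{9}$$

The matrix $M+2C^TC$ is positive definite. Hence (9) has a unique solution, which depends continuously on $q-2C^Tt$. It is found by minimizing the strongly convex function $xw$ over the feasible region of (9) [5].

**2. Lemma** For all $t\in R^{k+n}$ and $z\in X$,

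$$\|C\hat x(t)-t\|^2+\tfrac12\|B\hat x(t)-Bz\|^2\le z(Mz+q)+\|Cz-t\|^2 \tag{10}$$

In particular, for $\hat x=\hat x(v,0)$,

$$Q(v)\ge\|B\hat x-v\|^2+\varepsilon\|\hat x\|^2 \tag{11}$$

**Proof** Let $x=\hat x(t)$ and $d=x-z$. Since $xw=0$, $zw\ge0$ and $x(Mz+q)\ge0$,

$$z(Mz+q)\ge d(w-Mz-q)=dMd+2(Cd)(Cx-t)$$

Now $2(Cd)(Cx-t)=\|Cx-t\|^2+\|Cd\|^2-\|Cz-t\|^2$, and $dMd+\|Cd\|^2\ge\frac12\|Bd\|^2$ by (6). This gives (10). Taking $t=(v,0)$ and minimizing the right side of (10) over $z\in X$ gives (11). ∎

Fix $R>0$. For $s>0$ let $\varphi_s$ be the density of the normal distribution on $R^k$ with mean zero and covariance $s^2I$. Define

$$F(v):=(2\pi s^2)^{-k/2}\exp\Big(\frac{\varepsilon R^2-Q(v)}{2s^2}\Big),\qquad Z:=\int_{R^k}F(v)\,dv \tag{12}$$

By Lemma 1, every solution $z$ of (1) with $\|z\|\le R$ satisfies

$$F(v)\ge\varphi_s(v-Bz)\exp\Big(\frac{\|Bx(v)-Bz\|^2}{4s^2}\Big) \tag{13}$$

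A bound on $Z$ thus limits the number of solutions. It also forces $Bx(v)$ to be close to $Bz$ for most centers $v$ sampled around $Bz$, at a distance with no explicit dependence on $k$. The next result bounds $Z$ in the mean, uniformly in the scale $s$.

**3. Theorem** For $\nu>0$ let

$$G(\nu):=e^{\nu/2}\prod_{i=1}^k\Big(1+\frac{4\lambda_i^2R^2}{\nu\sigma^2}\Big)^{1/2}$$

(a) If $q$ is given by (3) and $\varepsilon R^2=\nu s^2$, then $\mathrm E\,Z\le G(\nu)$.

(b) $G(\nu)\le W(R)^{5/2}$ for some $\nu\in(0,k]$.

**Proof** (a) Write $q=q^\perp+2B^T\xi$ with $Bq^\perp=0$. The components $\xi_i=u_iq/(2\sqrt{\lambda_i})$ are normal, with some means $\bar\xi_i$ and variances $\sigma^2/(4\lambda_i)$. They are independent of each other and of $q^\perp$. We condition on $q^\perp$.

For $t=(v,0)$ the constant vector of (9) is $q^\perp-2B^T(v-\xi)$. Hence $B\hat x(v,0)=y(v-\xi)$ for a continuous function $y$ which does not depend on $\xi$. Put $\kappa_i^2:=s^2\lambda_i/\varepsilon=\lambda_iR^2/\nu$. By (11), the second inequality of (6), and the substitution $p=v-\xi$,

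$$Z\le e^{\nu/2}\int\varphi_s\big(p+\xi-y(p)\big)\exp\Big(-\sum_i\frac{y_i(p)^2}{2\kappa_i^2}\Big)dp$$

Take the expectation over $\xi$ under the integral sign. With $\tau_i^2:=s^2+\sigma^2/(4\lambda_i)$ the integrand becomes

$$\prod_i(2\pi\tau_i^2)^{-1/2}\exp\Big(-\frac{(p_i+\bar\xi_i-y_i(p))^2}{2\tau_i^2}-\frac{y_i(p)^2}{2\kappa_i^2}\Big)$$

The unknown function $y$ is eliminated by the inequality

$$\frac{(a-y)^2}{\tau^2}+\frac{y^2}{\kappa^2}\ge\frac{a^2}{\tau^2+\kappa^2}$$

Integration over $p$ then gives $\mathrm E\,Z\le e^{\nu/2}\prod_i(1+\kappa_i^2/\tau_i^2)^{1/2}$. Since $\kappa_i^2/\tau_i^2\le4\lambda_i^2R^2/(\nu\sigma^2)$, part (a) follows.

(b) Let $z$ attain the maximum in (4), and put $a_i:=\lambda_iR/\sigma$ and $b_i:=\lambda_iz_i/\sigma$. The logarithm of the product in (4) has a positive gradient. The Karush-Kuhn-Tucker conditions therefore give $\|z\|=R$, $z>0$ and

$$\frac{a_i}{1+b_i}=\nu\,\frac{z_i}{R},\qquad i=1,\dots,k$$

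for some $\nu>0$. Multiplying by $z_i/R$ and summing gives

$$\nu=\sum_i\frac{b_i}{1+b_i}\le\min\{k,\ \ln W(R)\}$$

Multiplying instead by $a_i$ gives $a_i^2=\nu b_i(1+b_i)$, that is $1+4a_i^2/\nu=(1+2b_i)^2$. Hence $G(\nu)\le W(R)^{1/2}\prod_i(1+2b_i)\le W(R)^{5/2}$. ∎

Even for monotone $M$, the solution of (2) may differ from the solution of (1) for every $\varepsilon>0$ [10, Example 4]. We obtain exact solutions by identifying their supports.

For an index $i$ and a set $\alpha\subset\{1,\dots,n\}\setminus\{i\}$, consider the subspace spanned by the columns of $M$ with indices in $\alpha$ and the unit vectors with indices outside $\alpha\cup\{i\}$. We call it a *wall*. There are at most $n2^{n-1}$ walls, and each lies in a hyperplane. By (3),

$$\Pr\{q\text{ is within distance }\delta\text{ of a wall}\}\le n2^{n-1}\delta/\sigma \tag{14}$$

**4. Lemma** Let $\delta\ge0$, and let the distance from $q$ to every wall exceed $\delta$.

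(a) If $z$ solves (1) and has support $\alpha$, then $M_{\alpha\alpha}$ is nonsingular and $M_{\alpha\alpha}z_\alpha=-q_\alpha$. In particular (1) has at most $2^n$ solutions.

(b) If $z$ solves (1) and $c\in R^k$ satisfies

$$4(\lambda_1+\varepsilon)\big(\|c-Bz\|^2+\varepsilon\|z\|^2\big)\le\delta^2 \tag{15}$$

then $\hat x(c,0)$ has the same support as $z$.

**Proof** (a) The equation is complementarity. It shows that $q$ is a combination of the columns of $M$ in $\alpha$ and the unit vectors outside $\alpha$. If $M_{\alpha\alpha}$ were singular, these $n$ vectors would be dependent. One of them could then be omitted, and $q$ would lie in a wall.

(b) For $0\le\tau\le1$ let $t_\tau:=(1-\tau)Cz+\tau(c,0)$ and $x^\tau:=\hat x(t_\tau)$. Then $x^0=z$ and $x^1=\hat x(c,0)$. By (9), $x^\tau$ solves (1) with $q$ replaced by $q+e^\tau$, where $e^\tau:=2C^T(Cx^\tau-t_\tau)$. By (10),

$$\|Cx^\tau-t_\tau\|^2\le\|Cz-t_\tau\|^2\le\|c-Bz\|^2+\varepsilon\|z\|^2$$

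Since $\|C\|^2=\lambda_1+\varepsilon$, condition (15) gives $\|e^\tau\|\le\delta$. Thus $q+e^\tau$ lies in no wall. It follows that for each $i$ exactly one of $x^\tau_i$ and $(Mx^\tau+q+e^\tau)_i$ is positive. Both are continuous in $\tau$, so the support of $x^\tau$ is constant. ∎

We can now state the method.

**5. Algorithm** Let $R>0$ and $\eta\in(0,1)$ be given. Let $\nu$ minimize $G$ over $\{1,\dots,k\}$, and set $\delta:=\eta\sigma/(n2^{n+1})$. Let $J$ be the least positive integer such that, with $H:=4JG(\nu)/\eta$,

$$2^J\ge\nu,\qquad 48\lambda_1^2R^2\,2^{-J}\ln(4H)\le\delta^2 \tag{16}$$

Set

$$L:=4\ln(2^{n+2}J/\eta),\quad N:=\lceil L(4H)^4\rceil,\quad s_j^2:=\lambda_1R^22^{-j},\quad\varepsilon_j:=\nu\lambda_12^{-j}$$

Let $F_j$ and $Z_j$ be given by (12) with $s=s_j$ and $\varepsilon=\varepsilon_j$. If the first program (7) shows that $X$ is empty, stop with no solutions.

(i) Let the list $S_0$ consist of the origin of $R^k$.

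(ii) For $j=1,\dots,J$ form the list $S_j$ as follows. For each $c\in S_{j-1}$ draw $N$ points $v$ with density $\varphi_{s_j}(v-c)$. For each such $v$ solve (7) with $\varepsilon=\varepsilon_j$, and enter $Bx(v)$ in $S_j$ with probability

$$\min\Big\{1,\ \frac{LF_j(v)}{\pi_j(v)}\Big\},\qquad\pi_j(v):=N\sum_{c'\in S_{j-1}}\varphi_{s_j}(v-c')$$

All random choices are independent. If $|S_j|>LH$, stop with no output.

(iii) For each $c\in S_J$ solve (9) with $t=(c,0)$ and $\varepsilon=\varepsilon_J$, and let $\alpha$ be the support of the solution. If $M_{\alpha\alpha}$ is nonsingular, define $z$ by $M_{\alpha\alpha}z_\alpha=-q_\alpha$ and $z_i=0$ for $i\notin\alpha$. (If $\alpha$ is empty, $z=0$.) Output $z$ if it solves (1) and $\|z\|\le R$.

**6. Theorem** Let $M$ be any non-monotone matrix and let $q$ be given by (3).

(a) Algorithm 5 solves at most $O\big(n^8\eta^{-6}W(R)^{13}\big)$ strongly convex quadratic programs. The number of its other operations is polynomial in $n$, $1/\eta$ and $W(R)$.

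(b) Every output is an exact solution of (1). With probability at least $1-\eta$, taken over $q$ and the choices of the algorithm, every solution of (1) of norm at most $R$ is output.

**Proof** (a) Write $W=W(R)$. Rounding the number $\nu$ of Theorem 3(b) up to an integer increases $G$ by a factor of at most $e^{1/2}$. So the algorithm has $G(\nu)\le2W^{5/2}$. Also $\lambda_1R/\sigma\le W$ by (4). Hence $J$ and $L$ are $O(n+\ln(W/\eta))$. The number of programs is at most

$$(JN+1)LH=O(JL^2H^5)=O\big(J^6L^2\eta^{-5}W^{25/2}\big)$$

which is within the stated bound. Each program is accompanied by one evaluation of $F_j$ and $\pi_j$, or by the solution and testing of one linear system.

(b) The first assertion is ensured by the test in step (iii). For the second, consider the algorithm without the stopping rule of step (ii). We show that each of four events has probability at most $\eta/4$.

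The first event is that $q$ is within distance $\delta$ of a wall. Its probability is bounded by (14).

The second is that $Z_j>H$ for some $j$. Since $\varepsilon_jR^2=\nu s_j^2$, Theorem 3(a) and Markov's inequality bound its probability by $JG(\nu)/H=\eta/4$.

The third is that $|S_j|>LH$ for some $j$. Given $q$ and $S_{j-1}$, the expected number of points $v$ accepted at stage $j$ which lie in a measurable set $A$ is

$$\int_A\min\{\pi_j(v),\ LF_j(v)\}\,dv \tag{17}$$

Hence $\mathrm E|S_j|\le L\,\mathrm E\,Z_j\le LG(\nu)$, and Markov's inequality applies again.

Now fix $q$ outside the first two events, and let $z$ be a solution of (1) with $\|z\|\le R$. Say that $S_j$ *covers* $z$ if

$$\|c-Bz\|^2\le4s_j^2\ln(4H)\quad\text{for some }c\in S_j \tag{18}$$

The list $S_0$ covers $z$, because $\|Bz\|^2\le\lambda_1R^2=s_0^2$. Suppose that $S_{j-1}$ covers $z$ by means of $c$, so that $\|c-Bz\|^2\le8s_j^2\ln(4H)$. Let

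$$A:=\big\{v\ \big|\ (v-Bz)(c-Bz)\ge0,\ \ \|Bx(v)-Bz\|^2\le4s_j^2\ln(4H)\big\}$$

Under the density $\varphi_{s_j}(v-Bz)$, the first condition holds with probability at least $1/2$. By (13) and $Z_j\le H$, the second fails with probability at most $1/4$. Therefore

$$\int_A\varphi_{s_j}(v-Bz)\,dv\ge\tfrac14$$

For $v\in A$ we have $\|v-c\|^2\le\|v-Bz\|^2+\|c-Bz\|^2$, and so

$$\pi_j(v)\ge N\varphi_{s_j}(v-c)\ge N(4H)^{-4}\varphi_{s_j}(v-Bz)\ge L\varphi_{s_j}(v-Bz)$$

By (13) also $LF_j(v)\ge L\varphi_{s_j}(v-Bz)$. Thus (17) is at least $L/4$. The trials of stage $j$ are independent, so the probability that no point of $A$ is accepted is at most $e^{-L/4}=\eta/(2^{n+2}J)$. If a point of $A$ is accepted, then $S_j$ covers $z$.

The fourth event is that $q$ is outside the first two events and $S_J$ fails to cover some solution of norm at most $R$. There are $J$ stages and, by Lemma 4(a), at most $2^n$ solutions. So this event too has probability at most $\eta/4$.

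Suppose that none of the four events occurs. Then the stopping rule is never invoked. Let $z$ be a solution with $\|z\|\le R$, and let $c\in S_J$ satisfy (18). From $H\ge G(\nu)\ge e^{\nu/2}$ we get $\nu\le2\ln(4H)$, and hence

$$\|c-Bz\|^2+\varepsilon_J\|z\|^2\le s_J^2\big(4\ln(4H)+\nu\big)\le6s_J^2\ln(4H)$$

By (16) we have $\varepsilon_J\le\lambda_1$, and (15) follows. By Lemma 4, step (iii) outputs $z$. ∎

As in [10], the least norm can be approached through increasing lower bounds. Here they come from convex programs only, and the process ends with the solution.

**7. Corollary** Let $q$ be given by (3). Run Algorithm 5 with $R_i=2^i\sigma/\|\lambda\|$ and $\eta_i=\eta/(2(i+1)^2)$ for $i=0,1,\dots$ until there is an output, and return an output of least norm. With probability at least $1-\eta$ the following holds. If (1) is solvable, a least 2-norm solution $\bar x$ is returned after at most $O\big(n^9\eta^{-6}W(\|\bar x\|)^{27}\big)$ strongly convex quadratic programs.

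**Proof** Since $\sum_i\eta_i<\eta$, with probability at least $1-\eta$ every run lists all solutions in its ball. The process then stops at the first $i$ with $R_i\ge\|\bar x\|$, and returns a solution of least norm.

Put $\bar W:=W(\|\bar x\|)$. We have $W(R_0)\le e$ by (5), and $W(2R)\le W(R)^2$ by (4). So every run has $W(R_i)\le\max\{e,\bar W^2\}$. Since $\|\lambda\|\,\|\bar x\|/\sigma\le\sqrt n\,\bar W$, there are at most $2+\log_2(\sqrt n\,\bar W)$ runs. Summing the bounds of Theorem 6(a) gives the result. ∎

It remains to see whether $W(R)$ is the right measure. The following example, built on the sawtooth expansion of the square used by Yarotsky [18], produces many solutions from one negative eigenvalue.

**8. Example** Let $h(r):=r-r^2$ and $\theta(r):=\min\{2r,2-2r\}$. For an integer $d\ge0$ and a real number $\gamma$ consider

$$\min\ h(r_0)-\sum_{j=1}^d4^{-j}r_j+\gamma r_0\quad\text{s.t.}\quad0\le r_0\le1,\quad0\le r_j\le\theta(r_{j-1}),\ \ j=1,\dots,d \tag{19}$$

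There are $d+1$ nonnegative variables and $2d+1$ further linear inequalities. All constraints are strict when every $r_j$ equals $1/2$.

Let $V_d(r_0)$ be the largest feasible value of the sum for given $r_0$. Then $V_0=0$ and

$$V_d(r)=\max_{0\le u\le\theta(r)}\ \big(u+V_{d-1}(u)\big)/4$$

If $V_{d-1}$ has Lipschitz constant at most 1, the maximum is attained at $u=\theta(r)$, and $V_d$ has Lipschitz constant at most 1. By induction $V_d=(\theta+V_{d-1}\circ\theta)/4$. Since also $h=(\theta+h\circ\theta)/4$, the minimum of (19) for given $r_0$ is

$$4^{-d}h\big(\theta^d(r_0)\big)+\gamma r_0$$

where $\theta^d$ is the $d$-th iterate of $\theta$. The first term vanishes at multiples of $2^{-d}$ and equals $4^{-d-1}$ at odd multiples of $2^{-d-1}$.

Suppose that $|\gamma|<2^{-d-1}$, and restrict $r_0$ to one of the $2^d+1$ intervals

$$\big[(l-\tfrac12)2^{-d},\ (l+\tfrac12)2^{-d}\big],\qquad l=0,\dots,2^d \tag{20}$$

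The midpoint then gives a smaller value than any feasible endpoint. Hence no minimizer of the restricted problem has $r_0$ at an endpoint.

**9. Theorem** Let $q$ be given by (3), and let $\mathcal N$ be the number of solutions of (1) of norm at most $R$.

(a) For every non-monotone $M$ and every $\bar q$, $\ \mathrm E\,\mathcal N\le W(R)^{5/2}$.

(b) For any positive $\lambda_1,\dots,\lambda_k$, $\sigma$ and $R$ there exist $M$ and $\bar q$, of order $n\le2k+3\log_2W(R)$, such that the negative eigenvalues of $M+M^T$ are the $-\lambda_i$ and

$$\Pr\big\{\mathcal N\ge\tfrac12W(R)^{1/84}\big\}\ge\tfrac1{100}$$

Thus for $\eta<1/100$ the dependence on $W(R)$ of the work in Theorem 6 is best possible up to the exponent.

**Proof** (a) With probability one $q$ lies in no wall, and then (1) has finitely many solutions by Lemma 4(a). Suppose that two distinct solutions had the same image $y$ under $B$. Both would solve the LCP with the monotone matrix $M+2B^TB$ and the vector $q-2B^Ty$, whose solution set is convex [5]. The whole segment joining them would then solve (1), which is impossible. So the points $Bz$ are distinct.

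By (13), $Z\ge\int\max_z\varphi_s(v-Bz)\,dv$, where $z$ ranges over the solutions of norm at most $R$. This integral tends to $\mathcal N$ as $s\to0$. Take $\nu$ from Theorem 3(b) and $\varepsilon=\nu s^2/R^2$. Fatou's lemma and Theorem 3(a) give the assertion.

(b) Let $z>0$ attain the maximum in (4). Put

$$b_i:=\lambda_iz_i/\sigma,\qquad\rho_i:=z_i/2,\qquad d_i:=\max\{0,\lfloor\log_2b_i\rfloor\}$$

Form a separable quadratic program from $k$ copies of (19) with $\gamma=0$. The $i$-th copy has $d=d_i$ and variables $r^i_j$, and its objective is multiplied by $\lambda_i\rho_i^2/4$. For a small $\mu>0$, take $\rho_ir^i_0$ and $\mu r^i_j$, $j\ge1$, as new variables. Divide by $\mu$ all constraints other than nonnegativity.

Let $M$ and $\bar q$ be the data of the Karush-Kuhn-Tucker conditions of this program. The order is $\sum_i(3d_i+2)\le2k+3\log_2W(R)$. The constraints contribute a skew-symmetric part to $M$. So $M+M^T$ is diagonal, and its nonzero entries are the $-\lambda_i$.

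Fix $g$, and let $g_i$ be its component belonging to the variable $\rho_ir^i_0$. In the variables $r$, the perturbation (3) gives the $i$-th copy the value $\gamma=8g_i/b_i$. It changes the other linear coefficients and the right-hand sides by amounts proportional to $\mu$. Call the $i$-th copy *good* if $|g_i|<b_i2^{-d_i}/16$, which is the condition of Example 8. Let

$$Y:=\sum_{i\text{ good}}\ell_i,\qquad\ell_i:=\ln(2^{d_i}+1)$$

There are $e^Y$ ways to choose an interval (20) for each good copy. For each choice, minimize with every good $r^i_0$ restricted to its interval. In the limit $\mu=0$ no minimizer has such an $r^i_0$ at an endpoint, by Example 8. The feasible region is bounded and has a strictly feasible point, so it varies continuously with $\mu$. The same conclusion therefore holds for all sufficiently small $\mu$.

We obtain $e^Y$ distinct local minimizers, and hence $e^Y$ solutions of (1). By strict feasibility the multipliers of the unscaled constraints stay bounded as $\mu\to0$. Those of the scaled constraints thus tend to zero, as do the variables $\mu r^i_j$. The norms of these solutions are therefore at most $\|\rho\|+o(1)=R/2+o(1)$. So for every $g$ we have $\mathcal N\ge e^Y$ for all sufficiently small $\mu$, and consequently $\Pr\{\mathcal N\ge e^Y\}\to1$ as $\mu\to0$.

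Let $p_i$ be the probability that the $i$-th copy is good. If $b_i\ge1$, then $p_i\ge\Pr\{|g_i|<1/16\}\ge1/21$ and $\ell_i\ge\frac12\ln(1+b_i)$. If $b_i<1$, then $p_i\ge b_i/21$ and $\ell_i=\ln2$. In both cases $p_i\ell_i\ge\frac1{42}\ln(1+b_i)$, and hence $\mathrm E\,Y\ge\frac1{42}\ln W(R)$.

If $\mathrm E\,Y<1$, then $\frac12W(R)^{1/84}<1\le e^Y$ for every $g$. If $\mathrm E\,Y\ge1$, then by independence

$$\mathrm E\,Y^2\le(\mathrm E\,Y)^2+\sum_ip_i\ell_i^2\le(\mathrm E\,Y)^2+21(\mathrm E\,Y)^2+\mathrm E\,Y\le23(\mathrm E\,Y)^2$$

The Paley-Zygmund inequality now gives $\Pr\{Y\ge\frac12\mathrm E\,Y\}\ge1/92$. In either case a sufficiently small $\mu$ completes the proof. ∎

In applications some components of $q$ describe constraints which should not be perturbed. We therefore consider the affine variational inequality

$$x\in K,\qquad(Mx+q)(x'-x)\ge0\quad\text{for all }x'\in K \tag{21}$$

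where $K\subset R^n$ is a fixed nonempty polyhedron given by $m\ge1$ linear inequalities. No nondegeneracy of $K$ is assumed.

**10. Theorem** Let $M$ be any non-monotone matrix and let $q$ be given by (3). With probability at least $1-\eta$, all solutions of (21) of norm at most $R$ can be found exactly by solving $O\big(m^8\eta^{-6}W(R)^{13}\big)$ strongly monotone affine variational inequalities over $K$. The number of other operations is polynomial in $m$, $n$, $1/\eta$ and $W(R)$.

**Proof** Let $\hat x(t)$ now be the unique solution of (21) with $Mx+q$ replaced by $Mx+q+2C^T(Cx-t)$. It depends continuously on $q-2C^Tt$. If $z$ solves (21) and $d=\hat x(t)-z$, adding the two variational inequalities gives

$$dMd+2(Cd)\big(C\hat x(t)-t\big)\le0$$

As in Lemma 2, (10) follows with the term $z(Mz+q)$ omitted. Define $x(v):=\hat x(v,0)$, and define $Q(v)$ by equality in (11). Then (8), (13) and Theorem 3 hold as before. Only Lemma 4 must be replaced.

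For a nonempty face $\Phi$ of $K$, let $\Phi^\perp$ be the orthogonal complement of the subspace parallel to $\Phi$. For nonempty faces $\Phi\subseteq\Psi$, call the affine set $-M(\operatorname{aff}\Phi)+\Psi^\perp$ a wall if it is not all of $R^n$. By counting dimensions, it is always a wall when $\Phi\ne\Psi$. There are at most $3^m$ walls.

A solution of (21) in the relative interior of $\Phi$ satisfies the square linear system

$$x\in\operatorname{aff}\Phi,\qquad Mx+q\in\Phi^\perp \tag{22}$$

If this system is singular and solvable, then $q$ lies in the wall with $\Psi=\Phi$. So if $q$ lies in no wall, there are at most $2^m$ solutions, and each is recovered from its face by (22).

Consider next the path $x^\tau$ of Lemma 4(b), along which again $\|e^\tau\|\le\delta$. Let $x^\tau$ lie in the relative interior of $\Phi$. Suppose that for a sequence $\tau_l\to\tau$ the points $x^{\tau_l}$ lie in the relative interior of another face $\Psi$. Then $\Phi\subset\Psi$ and $Mx^{\tau_l}+q+e^{\tau_l}\in\Psi^\perp$. In the limit $q+e^\tau$ lies in a wall, which is impossible when $q$ is farther than $\delta$ from every wall. The face is therefore constant along the path.

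Run Algorithm 5 with $\delta:=\eta\sigma3^{-m}/4$ and $L:=4\ln(2^{m+2}J/\eta)$. In step (iii), solve (22) for the smallest face containing $\hat x(c,0)$. Test the result against (21) by checking that $\hat x(Cz)=z$, which costs one more subproblem. Since $\nu\le2\ln G(\nu)$, both $J$ and $L$ are $O(m+\ln(W(R)/\eta))$. The proof of Theorem 6 now applies. ∎

**11. Corollary** With probability at least $1-\eta$, and within the bounds of Theorem 10, the following can be computed exactly.

(a) All Karush-Kuhn-Tucker points, and hence a global minimizer, of a nonconvex function $\frac12xMx+qx$ over a polytope contained in the ball $\|x\|\le R$. Here $M$ is symmetric and $q$ is given by (3).

(b) All Nash equilibria of a bimatrix game $(A_1,A_2)$ with $A_1+A_2\ne0$, after an independent normal bonus of standard deviation $\sigma$ has been attached to each pure strategy. Here $R=\sqrt2$ and the $\lambda_i$ are the nonzero singular values of $A_1+A_2$, so that $W(R)\le\exp(\sqrt2\,\|A_1+A_2\|_F/\sigma)$ whatever the rank of the game.

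**Proof** The points in (a) are the solutions of (21). The equilibria in (b) are the solutions of (21) when $K$ is the product of the two strategy simplices, $-q$ is the vector of bonuses, and

$$M=-\begin{pmatrix}0&A_1\\A_2^T&0\end{pmatrix}$$

The negative eigenvalues of $M+M^T$ are the negatives of the nonzero singular values of $A_1+A_2$. The last bound is (5) with $l=0$. ∎

We note the limits of these results. The solutions found are those for $q$, not for $\bar q$. Every output is verified, but an omitted solution need not be detected. Theorem 9(b) is a lower bound for listing all solutions in a ball, and does not exclude a faster method for a least 2-norm solution alone. We have not tried to optimize the exponents.
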